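# BEATING THE FACTOR 2 FOR MAKESPAN ON UNRELATED MACHINES WITH FEW OUTLIERS OR SHORT CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for scheduling $n$ jobs on $m$ unrelated machines that beats the factor 2 by a constant in two settings. First, for arbitrary processing times and every fixed $\varepsilon\in(0,\frac12]$, it runs in polynomial time and schedules all but $\varepsilon\min(m,n)$ jobs with makespan $(2-\Omega(1/\log\frac1\varepsilon))\,\mathrm{OPT}$.

Second, let $T\ge \mathrm{OPT}$, and call a job long on a machine if it takes time in $(T/2,T]$ there. Suppose that a given set of jobs can be scheduled within $O(T)$ using only processing times at most $T/2$, and that the long pairs of the other jobs form no path of more than constant length. Then the algorithm schedules all jobs with makespan $(2-\Omega(1))T$ in quasi-polynomial time. Under randomized Almost-ETH, no polynomial-time algorithm achieves this on the same class.

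The algorithm is an ascending auction in which the largest assignments are opened by a martingale rounding process.

## 1. Introduction

In makespan minimization on unrelated machines, job $j$ takes time $p_{ij}$ on machine $i$, and the goal is to assign the jobs so that the largest load is as small as possible. Lenstra, Shmoys, and Tardos [12] gave a 2-approximation and showed that any ratio below $3/2$ is NP-hard. Shchepin and Vakhania [14] improved the ratio to $2-1/m$. The configuration LP has integrality gap 2 [16], although better bounds are known in special cases such as restricted assignment [11, 15].

The problem is the min-max counterpart of max-min fair allocation. Asadpour and Saberi [1] approached the latter by deciding the big goods one at a time at random, updating the remaining probabilities as a martingale. They also observed that the guarantee improves if a few people may be excluded. Up to logarithmic factors, a ratio $\alpha$ costs a $1/\alpha^2$ fraction of the people. We bring both the method and this question to makespan.

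Makespan is at least as hard as max-min allocation. Bamas, Lindermayr, Megow, Rohwedder, and Schlöter [3] showed that a $(2-1/\alpha)$-approximation for it gives essentially an $\alpha$-approximation for max-min allocation. They proved the converse when there are only two distinct values, and so obtained the ratio $2-1/\mathrm{polylog}(n)$ in quasi-polynomial time for two processing times. Azar, Panigrahi, and Vardi [2] proved that under Almost-ETH no polynomial-time algorithm has a constant ratio below 2. A constant improvement must therefore leave out some jobs, take more time, or restrict the instance.

Let $k=\min(m,n)$, and let $N$ be the input size. Our first result needs no assumption on the instance. For $\varepsilon\in(0,\frac12]$, we schedule all but $\varepsilon k$ jobs with makespan
$$\Big(2-\Omega\Big(\frac1{\log(1/\varepsilon)}\Big)\Big)\mathrm{OPT}$$
in expected time $N^{O(\log(1/\varepsilon))}$. Here OPT is the optimum for all the jobs. Thus the ratio $2-1/\alpha$ costs only an $e^{-\Omega(\alpha)}$ fraction of the jobs.

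Our second result makes the improvement independent of $\varepsilon$ on a class of instances. Call a pair $(i,j)$ *long* if $T/2<p_{ij}\le T$. For an integer $\ell\ge2$, an instance is *$\ell$-shallow at $T$*, with *anchor set* $A$, if:

* **(a)** the jobs of $A$ can be assigned, even fractionally, with makespan at most $\ell T$ using only pairs with $p_{ij}\le T/2$; and
* **(b)** the bipartite graph formed by the long pairs of the jobs outside $A$ has no path with more than $\ell$ machines.

Given $A$ and $T\ge\mathrm{OPT}$, we schedule all jobs with makespan $(2-\Omega(1/\log\ell))T$ in expected time $N^{O(\log 2k)}$. The processing times may take any number of values, and a job may be eligible on any number of machines.

Already for $\ell=2$, the class contains the layered max-min degree arborescence problem. A constant-factor quasi-polynomial algorithm for that problem was found only recently by Li [13], after the work of Bamas and Rohwedder [4]. It is also the problem from which [2] derives the hardness of makespan, so our running time cannot be made polynomial (Section 5.1). We do not obtain a constant improvement for all instances without outliers.

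The difficulty is the following. A machine that accepts a job of size close to $T$ must give up a little of its remaining capacity. This displaces other jobs, which may be nearly of size $T$ on their next machines, and so on. Jobs of intermediate size leave only a small constant slack in this cascade, so we cannot afford the constant-factor losses that are harmless in max-min allocation.

We let an auction make all integral decisions, and we randomize only the permission to use a very large pair. Each permission is decided when the job's bid first reaches it. This keeps the decisions unbiased even though the prices are adaptive. Each decision also updates a flow that describes the cascade. We bound the congestion of this flow in terms of the amount of flow that was randomized, which avoids a union bound over the network.

Several ingredients come from earlier work. Sequential rounding with martingale updates follows [1]. Linear programs indexed by paths, with capacity constraints conditioned on each prefix, are due to Bateni, Charikar, and Guruswami [5] and Chakrabarty, Chuzhoy, and Khanna [8]. Exponential discounting by depth is used in [4, 13]. The auction is in the spirit of Bertsekas [6] and of the combinatorial 2-approximation of Gairing, Monien, and Woclaw [9]. We find the fractional solution by the round-or-cut method [7].

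Section 2 describes the relaxation, Section 3 the auction, and Section 4 the analysis.

## 2. Description of the Algorithm

The input includes a target $T$, a number $\varepsilon\in(0,\frac12]$, an integer $\ell\ge2$, and a set $A$ of jobs. We treat two settings together.

* **Setting I.** The instance is arbitrary, $\ell=\lceil1/\varepsilon\rceil$, and $A$ is the set of all jobs.
* **Setting II.** The instance is $\ell$-shallow at $T$ with anchor set $A$.

Condition (b) holds in both. We may assume $\varepsilon\ge1/(2k)$, since this already permits no unscheduled job. We may also assume $\ell\le2m$, since every instance is $2m$-shallow with $A=\emptyset$. Set
$$H=\lceil C\ln\ell\rceil,\qquad \omega=\frac{4\cdot10^{-8}}H,\qquad c=\frac\omega{4000},\qquad D=\frac{4\ell^2}c,$$
where the absolute constant $C$ is large enough that $e^H\ge40D$. Then $H\ge8$ and $c=\Theta(1/\log\ell)$. Let $h$ be the least integer with $0.8^h\le\varepsilon/25$. Finally, let $\nu=c/(100(m+n))$ and $b=1+\nu$.

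Scale so that $T=1$, and forbid the pairs with $p_{ij}>1$. Assign every job that has a processing time at most $c/(4n)$ to such a machine, and remove it. Round the remaining times down to powers of $b$. A schedule of makespan $2-c$ for the resulting instance gives one of makespan at most $2-c/2$ for the original. From now on, $p$ denotes the rounded times.

Every schedule of makespan at most 1 satisfies
$$x\ge0,\qquad \sum_i x_{ij}=1,\qquad \sum_j p_{ij}x_{ij}\le1,\qquad \sum_{j:\,p_{ij}>1/2}x_{ij}\le1. \tag{1}$$
The constructions below depend on a solution $x$ of (1).

**Bins and items.** Machine $i$ is *safe* if $\sum_{j:p_{ij}>0.6}x_{ij}\ge0.01$, and *gated* otherwise. Let $\theta$ be the largest power of $b$ that is at most $0.6$. Put $\theta_i=\theta$ for a gated machine. For a safe machine, let $\theta_i$ be the largest power of $b$ that is at most $1/2$. A pair $(i,j)$ is *special* if $i$ is gated and $p_{ij}>0.9$. Let $o_i$ be the total $x$-mass of the special pairs of machine $i$.

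Replace each machine $i$ by two *bins*, its *slot* and its *body*, and create a *filler* for it. Jobs and fillers are called *items*. The *ordinary pairs* of a bin and an item, with sizes $q$, are as follows.

* A job with $p_{ij}\le\theta_i$ has size $p_{ij}$ in the body.
* A job with $p_{ij}>\theta_i$ has size 1 in the slot, unless $(i,j)$ is special.
* The filler has size 1 in the slot and size $\theta_i$ in the body.

Define $\hat x$ on the ordinary pairs by copying $x$, using the filler to bring the slot's load to exactly 1, and putting the rest of the filler in the body. By (1), under $\hat x$,
$$\begin{aligned}&\text{a safe body has load at most }0.999;\\ &\text{a gated body has load at most }1-0.9\,o_i,\text{ where }o_i<0.01;\\ &\text{a gated slot holds more than }0.99\text{ of its filler.}\end{aligned}\tag{2}$$

**The network.** We make a copy of every item and bin for each possible price. Let $\lambda_0$ be the largest power of $b$ that is at most $\nu$. Item $j$ has a node $(j,\lambda)$ for every power $\lambda$ of $b$ in $[\lambda_0,1]$. Bin $\mu$ has a node $(\mu,\lambda)$ for every power in $[\lambda_0,1/q_{\min}]$. A node $v$ at level $\lambda$ has *measure* $|v|=\lambda-\lambda/b$. There are six kinds of arcs.

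* For each ordinary pair, an *up arc* goes from $(j,\lambda)$ to $(\mu,\lambda/q_{\mu j})$.
* Opposite to each up arc $v\to u$ is a *down arc* of capacity $\hat x_{\mu j}|v|=\hat x_{\mu j}q_{\mu j}|u|$.
* A *spare arc* leaves the network from each bin node $u$. Its capacity is $|u|$ minus the capacities of the down arcs out of $u$.
* A *leak arc* leaves the network from each bin node $u=(\mu,\lambda)$. Its capacity is $c|u|$ for a body and $\frac c\ell|u|\sum_{j\in A}\hat x_{\mu j}$ for a slot.
* An *entry arc* of capacity $|u|$ enters each body node $u$ from outside.
* For each special pair $(i,j)$, an *exit arc* leaves the network from every node of $j$.

The down, spare, leak, and entry arcs are called *resources*, and $\operatorname{cap}(\alpha)$ is the capacity of resource $\alpha$. A *flow* is nonnegative and conserved at every node. It need not respect the capacities.

Let $\beta$ be the largest power of $b$ that is at most $1.03$, so $\beta\ge1.02$. Let $w_0$ be the largest power of $\beta$ that is at most $\varepsilon/20$. A *gate* is a triple $e=(i,j,w)$, where $(i,j)$ is special and $w\in[w_0,1]$ is a power of $\beta$. Write $x_e=x_{ij}$ and $|e|=(\beta-1)w$. The exit arcs of $(i,j)$ at levels in $[w,\beta w)$ *belong to* $e$, and their nodes have total measure at most $|e|$. The special pairs have total mass at most $k$, so
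$$\sum_e x_e|e|\le\beta k.\tag{3}$$

An *$e$-flow of amount $a$* is a flow that puts $1.1\,\theta\beta\,a|u|$ on the entry arc of each node $u$ of the body of $i$ with level in $(w/(\beta\theta),\,w/\theta]$, and nothing on other entry arcs. Its total value is $1.1\,a|e|$. Note that $1.1\,\theta\beta\le0.68$, and that different gates of one pair use disjoint entry arcs.

**Plans.** A *state* is a sequence $\sigma$ of between 1 and $h$ gates, and $e(\sigma)$ is its last gate. A *plan for $x$* gives each state an amount $a_0(\sigma)\ge0$ and an $e(\sigma)$-flow $f_\sigma$ of that amount. With $F_0=\sum_\sigma f_\sigma$, it must satisfy the following linear constraints.

* **(P1)** If $\sigma$ has length less than $h$, then $f_\sigma$ puts a total of $a_0(\sigma e)|e|$ on the exit arcs of each gate $e$.
* **(P2)** The sum of $f_\sigma(\alpha)$ over all resources $\alpha$ is at most $D\,a_0(\sigma)|e(\sigma)|$.
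* **(P3)** For every $d\ge0$ and resource $\alpha$, the states that extend a state $\sigma$ by $d$ gates put at most $0.8^d a_0(\sigma)\operatorname{cap}(\alpha)$ on $\alpha$ in total. The states of length $d+1$ put at most $0.8^d\operatorname{cap}(\alpha)$ on $\alpha$ in total.
* **(P4)** $F_0$ is at most $0.8\,\hat x_{\mu j}|v|$ on an up arc out of $v$, and at most $0.8\,x_{ij}|v|$ on an exit arc out of $v$.
* **(P5)** For each gate $e$, we have $(1-0.8^h)x_e\le\sum_{e(\sigma)=e}a_0(\sigma)\le x_e$. The states of length $h$ put at most $0.8^hx_e|e|$ on the exit arcs of $e$ in total.

Keep the bins, the network, and the capacities defined by $x$, but replace $x$ and $\hat x$ in (P4) and (P5) by a variable solution $x'$ of (1) and its image $\hat x'$. Let $\mathcal P(x)$ be the polytope of all $x'$ for which the constraints are feasible. A plan for $x$ exists exactly when $x\in\mathcal P(x)$.

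**LEMMA 1.** *For every solution $x$ of (1), $\mathcal P(x)$ contains every schedule $Y$ of makespan at most 1.*

*Proof.* Under $\hat Y$ every bin has load at most 1. If $Y$ uses a special pair on a machine, it uses only one there, and that body has load less than $0.1$.

Consider only the gates of pairs used by $Y$. For such a gate $e$, build an $e$-flow $g_e$ of amount 1 step by step. Flow that reaches a bin node is divided among the outgoing arcs in proportion to their capacities. Flow that reaches an item node follows the up arc or exit arc that $\hat Y$ or $Y$ uses for this item.

Run this for all the gates at once. We claim that the total flow that has reached any node $v$ never exceeds $0.8|v|$, by induction on the number of steps. The arcs out of a bin node $u$ have total capacity at least $|u|$, so each receives at most $0.8$ times its capacity. An item node therefore receives at most $0.8|v|\sum_\mu\hat x_{\mu j}\le0.8|v|$. A bin node without entry flow receives at most $0.8|u|$ times its load. One with entry flow receives at most $(0.68+0.08)|u|$. This proves the claim, and it shows that each process converges to a flow.

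Cancel the directed cycles in each $g_e$. This increases no arc's flow and changes no entry or exit flow. We next bound the total flow of $g_e$ on resources.

At most $1.1|e|$ leaves through leak arcs. By the proportional rule, the total flow through body nodes is therefore at most $2.2|e|/c$, and the total flow on down arcs from slots to jobs of $A$ is at most $1.1\,\ell|e|/c$. Decompose $g_e$ into simple paths, and cut them at the body nodes and at these down arcs. Within a piece, all slots lie at the same level, and consecutive slots are joined by a job outside $A$ that is long on both. By (b), a piece has at most $\ell$ slots. Hence the total flow on resources is at most
$$\Big(1.1+\frac{2.2}c+\ell\Big(\frac{2.2}c+\frac{1.1\,\ell}c\Big)\Big)|e|\le D|e|.$$

Let $M(e,e')|e'|$ be the flow of $g_e$ on the exit arcs of $e'$. The claim gives $\mathbf 1M\le0.8\cdot\mathbf 1$, where $\mathbf 1$ is the all-ones row vector. For $\sigma=(e_1,\dots,e_d)$ put
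$$a_0(\sigma)=(\mathbf 1-\mathbf 1M)(e_1)\prod_{t<d}M(e_t,e_{t+1}),\qquad f_\sigma=a_0(\sigma)\,g_{e_d}.$$
States containing any other gate get zero. Constraints (P1) and (P2) hold.

Group the amounts by last gate. The states of length $d+1$ have the amount vector $(\mathbf 1-\mathbf 1M)M^d\le0.8^d\mathbf 1$, and these vectors sum to $\mathbf 1-\mathbf 1M^h$. The extensions of $\sigma$ by $d$ gates have an amount vector at most $0.8^da_0(\sigma)\mathbf 1$. Constraints (P3)–(P5) now follow from the claim by linearity. □

**LEMMA 2.** *In time $N^{O(h)}$ one can either find a solution $x$ of (1) together with a plan for it, or certify that no schedule has makespan at most 1.*

*Proof.* We use the ellipsoid method in the form that decides whether a 0/1 polytope is empty with polynomially many calls to a separation oracle [10]. Apply it to the convex hull of the schedules of makespan at most 1.

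Given a query $x$, first check (1), and then test whether $x\in\mathcal P(x)$. The network has polynomial size, so this is a linear program with $N^{O(h)}$ variables and constraints. If the test succeeds, stop. Otherwise Farkas' lemma gives a hyperplane separating $x$ from $\mathcal P(x)$, and hence from the convex hull by Lemma 1. If no test succeeds, the method certifies that the hull is empty. □

> **Algorithm 1: The Main Algorithm.**
> 1. Preprocess the instance as above.
> 2. Use Lemma 2 to find $x$ and a plan, or report that $\mathrm{OPT}>T$.
> 3. Run Algorithm 2, repeating until at most $\varepsilon k$ items are left unassigned.
> 4. Put each assigned job on the machine of its bin. If a machine's filler is unassigned, leave out the job in its slot.

## 3. An Auction with Random Gates

Discard the states with $a_0(\sigma)=0$. The rest form a forest in which the parent of $\sigma e$ is $\sigma$. Every state has a *request* $\operatorname{req}(\sigma)$ and a current *amount* $a(\sigma)$. A state of length 1 has request $a_0(\sigma)$. Any other state, with parent $\sigma'$, has request
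$$\operatorname{req}(\sigma)=a_0(\sigma)\,\frac{a(\sigma')}{a_0(\sigma')}.$$

Until a state is rounded, its amount equals its request. *Rounding* a state permanently replaces its amount $a$ by $a+\xi$, one of the two nearest multiples of $\omega$, chosen so that $\mathbb E\xi=0$. Thus $|\xi|\le\omega$ and $\mathbb E\xi^2\le\omega a$. The request of a rounded state may still change, because its ancestors may be rounded later. The current flow is
$$F=\sum_\sigma\frac{a(\sigma)}{a_0(\sigma)}f_\sigma .$$
To *examine* a gate means to round all states that end in it, one at a time. The gate is *open* if one of them receives a positive amount.

Every item has a price $y_j$ and every bin a price $z_\mu$, all initially zero. The *bid* $y_j^+$ is $\lambda_0$ if $y_j=0$ and $by_j$ otherwise. The *density* of an item in a bin is its bid divided by its size. A job placed through a special pair has size 1 in the slot and is called a special job.

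The *limit* of a slot is 1. The limit of the body of machine $i$ is $\theta_i+1-c$ if $i$ is safe, or if its slot holds a special job while its filler is in the body. Otherwise the limit is $\theta_i+1.05$.

> **Algorithm 2: The Auction.** While some unassigned item $j$ has $y_j<1$, take the first step that applies.
> 1. If an ordinary pair has $z_\mu q_{\mu j}<y_j^+$, place $j$ in $\mu$.
> 2. If a gate $(i,j,w)$ with $w=y_j^+$ is unexamined, examine it. If it is open and the slot of $i$ has price below $w$, place $j$ in that slot.
> 3. Set $y_j\leftarrow y_j^+$.
>
> After a placement, treat first the slot and then the body of that machine as follows. While the bin exceeds its limit, evict an item of least density and set the bin's price to that density.

**LEMMA 3.** *Algorithm 2 takes polynomially many steps. Throughout, prices never decrease, every item in bin $\mu$ has density at least $z_\mu$, and*
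$$y_j\le z_\mu q_{\mu j}\quad\text{for every ordinary pair.}\tag{4}$$
*If $X$ items end unassigned, step 4 of Algorithm 1 leaves out at most $X$ jobs and produces makespan at most $2-c$.*

*Proof.* An item enters a bin at a density above the bin's price, and the least dense item is evicted first. This gives the monotonicity and the density bound. Step 3 is reached only when step 1 does not apply, which gives (4). An evicted item cannot return to the same bin with the same bid, and there are polynomially many bids and gates.

If a filler is not in its body, the machine receives no job from its slot and has load at most $1.65$. If the filler is in the body, the machine's load is at most $(1-c)+1$ under the smaller limit and at most $1.05+0.9$ under the larger one. Each unassigned item accounts for at most one omitted job. □

Call an exit arc *low* if its level is below $w_0$. At the end of the auction define
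$$W=\sum_{\sigma\text{ rounded}}a(\sigma)|e(\sigma)|,\qquad Q=\sum_{\sigma\text{ rounded}}\operatorname{req}(\sigma)|e(\sigma)|.$$
Let $L$ be the flow of $F$ on low exit arcs, plus the flow that states of length $h$ contribute to $F$ on the other exit arcs. Let $\sigma_t$ be the $t$-th state to be rounded, and let its amount change from $a_t$ to $a_t+\xi_t$.

**LEMMA 4.** $\mathbb EQ=\mathbb EW=\mathbb E\sum_t a_t|e(\sigma_t)|$, *and* $\mathbb EL\le k(w_0+0.8^h\beta)$.

*Proof.* Follow $Q-W$ and $L$ during the auction. Freezing $\sigma_t$ at its current amount changes neither. Adding $\xi_t$ then changes each by a multiple of $\xi_t$ that is determined by the past. So both are martingales with a bounded number of steps. Initially $Q-W=0$, and $L\le k(w_0+0.8^h\beta)$ by (P4), (P5), and (3). Finally, $W=\sum_t(a_t+\xi_t)|e(\sigma_t)|$. □

## 4. Analysis

We will show that $\mathbb EX\le\varepsilon k/4$. Section 4.1 shows that the final flow $F$ rarely exceeds the planned flow $F_0$ by much. Section 4.2 bounds $X$ in terms of the final prices. Section 4.3 evaluates that bound by following both flows across a cut defined by the prices.

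### 4.1. Concentration

The next lemma bounds the overshoot of a sum by the amount that was randomized. A resource that is seldom touched therefore contributes little.

**LEMMA 5.** *Let $0<\delta\le\frac12$, and let $B_t\in[0,B]$ be determined before the $t$-th rounding. Put $\Sigma=\sum_t(\xi_t-\delta a_t)B_t$ and $\gamma=\delta/(\omega B)$. If $\gamma\tau\ge2$, then*
$$\mathbb E(\Sigma-\tau)_+\le e^{-\gamma\tau}\,\mathbb E\sum_t a_tB_t .$$

*Proof.* Since $|\gamma B_t\xi_t|\le1$, conditionally on the past we have
$$\mathbb Ee^{\gamma B_t\xi_t}\le\exp(\gamma^2B_t^2\omega a_t)\le\exp(\gamma\delta a_tB_t).$$
Hence $\mathbb Ee^{\gamma\Sigma}\le1$. The function $\varphi(s)=e^s-1-s$ is nonnegative, and
$$\mathbb E\varphi(\gamma\Sigma)\le-\gamma\,\mathbb E\Sigma=\gamma\delta\,\mathbb E\sum_ta_tB_t.$$
For $s\ge\gamma\tau\ge2$ we have $\varphi(s)\ge e^s/2\ge e^{\gamma\tau}(s-\gamma\tau)/2$. So $(\Sigma-\tau)_+\le2e^{-\gamma\tau}\varphi(\gamma\Sigma)/\gamma$, and the lemma follows. □

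Define the total overflow over all resources by
$$\mathcal E=\sum_\alpha\big(F(\alpha)-F_0(\alpha)-0.01\operatorname{cap}(\alpha)\big)_+ .$$

**LEMMA 6.** $\mathbb E\,\mathcal E\le0.05\,\mathbb EW$.

*Proof.* Let $\delta=10^{-4}$. Resources of capacity zero carry no flow, so fix $\alpha$ with positive capacity. Let $u(\sigma)$ be the number of consecutive unrounded states met when walking from $\sigma$ toward its root, starting with $\sigma$ itself. Consider
$$\Phi=\sum_\sigma(1+\delta)^{u(\sigma)}\frac{a(\sigma)}{a_0(\sigma)}f_\sigma(\alpha)\ \ge\ F(\alpha).$$
By (P3), its initial value exceeds $F_0(\alpha)$ by at most
$$\sum_{d\ge1}\big((1+\delta)^d-1\big)\,0.8^{d-1}\operatorname{cap}(\alpha)\le0.003\operatorname{cap}(\alpha).$$

Let $B^d_t(\alpha)$ be the sum of $f_\sigma(\alpha)/a_0(\sigma_t)$ over the states $\sigma$ that lie $d$ steps below $\sigma_t$ along a path that is entirely unrounded just before step $t$. By (P3), $B^d_t(\alpha)\le0.8^d\operatorname{cap}(\alpha)$. Only these states, for $d\ge0$, change their terms in $\Phi$ at step $t$. Their exponents drop from $u(\sigma_t)+d\ge1+d$ to $d$. Hence $\Phi$ increases by at most
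$$(\xi_t-\delta a_t)\sum_{d\ge0}(1+\delta)^dB^d_t(\alpha).$$

Put $\Sigma_d=\sum_t(\xi_t-\delta a_t)B_t^d(\alpha)$ and $\tau_d=4\cdot10^{-4}\cdot0.9^d\operatorname{cap}(\alpha)$. Since $\sum_d(1+\delta)^d\tau_d\le0.005\operatorname{cap}(\alpha)$, the term of $\alpha$ in $\mathcal E$ is at most $\sum_d(1+\delta)^d(\Sigma_d-\tau_d)_+$. Lemma 5 applies to $\Sigma_d$ with $\gamma\tau_d=H(9/8)^d\ge H+d$.

It remains to sum over $\alpha$. By (P1) and flow conservation, the sum of $a_0(\sigma)|e(\sigma)|$ over the children of a state is at most $1.1$ times that state's own value. With (P2), this gives $\sum_\alpha B^d_t(\alpha)\le1.1^dD\,|e(\sigma_t)|$. By Lemma 4,
$$\mathbb E\,\mathcal E\le D\sum_{d\ge0}\big(1.1(1+\delta)\big)^de^{-H-d}\;\mathbb EW\le2De^{-H}\,\mathbb EW\le0.05\,\mathbb EW.\qquad\square$$

### 4.2. The Final Prices

From here on, prices have their final values. Define
$$r_\mu=z_\mu-\sum_j\hat x_{\mu j}y_j,\qquad r=\sum_\mu r_\mu,\qquad R=\sum_{(i,j)\text{ special}}x_{ij}y_j,\qquad Z=\sum_{\mu\text{ body}}z_\mu .$$
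By (4), $r_\mu$ is at least $z_\mu$ times one minus the $\hat x$-load of $\mu$. In particular, $r_\mu\ge0$.

Let $V_\mu$ be the sum of the bids of the items in bin $\mu$, and let $S=\sum_{\mu\text{ slot}}(V_\mu-z_\mu)$. A slot of positive price is occupied, so every term of $S$ is nonnegative.

**LEMMA 7.** $X+S+0.9\,r+cZ\le R+0.05\,W+\nu(m+n)$.

*Proof.* Consider a body $\mu$ of positive price, on machine $i$. Its items have size at most $\theta_i$. Since its last eviction, its load has therefore exceeded the limit in force at that eviction minus $\theta_i$.

If $i$ is safe, this gives $V_\mu\ge(1-c)z_\mu$. By (2), $z_\mu\le1000\,r_\mu$, so $V_\mu\ge(1+c)z_\mu-0.1\,r_\mu$.

Suppose $i$ is gated, and let $w_i$ be the highest level of an open gate on $i$, or zero if there is none. If the last eviction took place under the larger limit, then $V_\mu\ge1.05\,z_\mu$. Otherwise $V_\mu\ge(1-c)z_\mu$, and at that time the slot held a special job with bid at most $w_i$ while the filler was in the body. The slot's price was then at most $w_i$, so by (4) the filler's bid was at most $bw_i$. The evicted item was no denser than the filler, and hence $z_\mu\le bw_i/\theta\le2w_i$. In both cases,
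$$V_\mu\ge(1+c)z_\mu-4cw_i .$$

An open gate at level $w$ contributes at least $0.02\,\omega w$ to $W$. Thus $4c\sum_iw_i\le200\,cW/\omega=0.05\,W$. Summing over all bins,
$$\sum_\mu V_\mu\ge\sum_\mu z_\mu+S+cZ-0.1\,r-0.05\,W.$$
Unassigned items have price 1, and a bid exceeds its price by at most $\nu$. So $\sum_jy_j\ge X+\sum_\mu V_\mu-\nu(m+n)$. Every item has total mass 1 on its ordinary and special pairs, so $\sum_jy_j=\sum_\mu z_\mu-r+R$. These three relations give the lemma. □

### 4.3. Following the Flow Across the Cut

Let $U$ consist of the nodes $(j,\lambda)$ with $\lambda\le y_j$ and the nodes $(\mu,\lambda)$ with $\lambda\le z_\mu$. By (4), no up arc leaves $U$ and no down arc enters it. Write $U_j$ and $U_\mu$ for the measure of the nodes of $j$ and of $\mu$ in $U$. The down and spare arcs that leave $U$ have total capacity
$$\rho=\sum_\mu\Big(U_\mu-\sum_j\hat x_{\mu j}U_j\Big)\le r+\nu(m+n).\tag{5}$$

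**LEMMA 8.** *The leak arcs that leave $U$ have total capacity at most $2cZ+cr+c\varepsilon k$.*

*Proof.* The bodies contribute at most $cZ$. For a slot, $r_\mu=\sum_j\hat x_{\mu j}(z_\mu-y_j)$, and every term is nonnegative. So the slots contribute at most
$$\frac c\ell\sum_{\mu\text{ slot}}\sum_{j\in A}\hat x_{\mu j}z_\mu\le cr+\frac c\ell\sum_{\mu\text{ slot}}\sum_{j\in A}\hat x_{\mu j}y_j .$$
In Setting I, the last double sum is at most $k$, and $1/\ell\le\varepsilon$. In Setting II, it is at most $\sum_{j\in A}y_j$. The assignment in (a) uses only ordinary pairs of bodies, so (4) gives $\sum_{j\in A}y_j\le\ell Z$. □

For a flow $f$, let $\operatorname{In}(f)$ be its total on the entry and up arcs that enter $U$. Let $\operatorname{Cut}(f)$ be its total on the down, spare, and leak arcs that leave $U$, and let $\operatorname{Out}(f)$ be its total on the exit arcs that leave $U$. Conservation gives
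$$\operatorname{In}(f)=\operatorname{Cut}(f)+\operatorname{Out}(f).\tag{6}$$
Let $P$ be the sum of $a_0(\sigma)|e(\sigma)|$ over the rounded states of length 1. Observe that if an exit arc of a gate $(i,j,w)$ leaves $U$, then $y_j\ge w$, so the gate was examined.

**LEMMA 9.** $R\le P+0.8\,\rho-\operatorname{Cut}(F_0)+k(w_0+0.8^h\beta)$.

*Proof.* Let $e$ be examined, and split the measure of the nodes of its exit arcs into $m_e^{\rm in}$ inside $U$ and $m_e^{\rm out}$ outside. Let $\operatorname{Out}_e$ be the flow of $F_0$ on those of its exit arcs that leave $U$. By (P5), (P1), and (P4),
$$(1-0.8^h)\,x_e|e|\le a_0((e))\,|e|+\operatorname{Out}_e+x_em_e^{\rm out}.$$
Since $m_e^{\rm in}+m_e^{\rm out}\le|e|$, it follows that
$$x_em_e^{\rm in}\le a_0((e))\,|e|+\operatorname{Out}_e+0.8^hx_e|e|.$$
Unexamined gates have $m_e^{\rm in}=0$, and $R\le kw_0+\sum_ex_em_e^{\rm in}$. By (3),
$$R\le P+\operatorname{Out}(F_0)+k(w_0+0.8^h\beta).$$

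In view of (6), it remains to show that $\operatorname{In}(F_0)\le0.8\,\rho$. Rewrite $\rho$ as
$$\rho=\sum_{\mu,j}\hat x_{\mu j}\,(q_{\mu j}U_\mu-U_j)+\sum_\mu\Big(1-\sum_j\hat x_{\mu j}q_{\mu j}\Big)U_\mu .$$
The nodes of $j$ whose up arc to $\mu$ enters $U$ have measure at most $q_{\mu j}U_\mu-U_j$. By (P4), the up arcs therefore contribute at most $0.8$ times the first sum. By (P5), the entry arcs of the body $\mu$ of machine $i$ contribute at most $0.68\,o_iU_\mu$. By (2), this is at most $0.8$ times the term of $\mu$ in the second sum. □

**LEMMA 10.** *Let $\mathcal E'$ be the part of $\mathcal E$ that comes from entry arcs. Then*
$$P\le\operatorname{Cut}(F)+Q-1.1\,W+L+0.03\,(S+r)+\mathcal E'.$$

*Proof.* Every exit arc that leaves $U$ is low or belongs to an examined gate. By (P1) and the definition of requests,
$$\operatorname{Out}(F)\le Q-P+L.$$

The rounded states put a total of $1.1\,W$ on entry arcs. We bound the part of it that misses $U$. Consider a gated machine with slot $\mu'$, body $\mu$, and filler $j$. The bid held in a slot never decreases. After a gate at level $w$ is found open, that bid is at least $w$. So the rounded states use entry arcs of $\mu$ only at levels at most $V_{\mu'}/\theta$.

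The nodes of $\mu$ at these levels that lie outside $U$ have measure at most
$$\Big(\frac{V_{\mu'}}\theta-z_\mu\Big)_+\le\frac{V_{\mu'}-y_j}\theta\le\frac{(V_{\mu'}-z_{\mu'})+r_{\mu'}/0.99}{0.59}.$$
Here we used (4), and $r_{\mu'}\ge0.99\,(z_{\mu'}-y_j)$, which follows from (2).

On the entry arc of such a node $u$, the flow $F_0$ is at most $0.68\,o_i|u|\le0.0068|u|$. Hence $F$ is at most $0.0168|u|$ plus that arc's term in $\mathcal E'$. Summing over the machines,
$$\operatorname{In}(F)\ge1.1\,W-0.03\,(S+r)-\mathcal E'.$$
The lemma follows from (6). □

**LEMMA 11.** $\mathbb EX\le\varepsilon k/4$.

*Proof.* By the definition of $\mathcal E$ and Lemma 8,
$$\operatorname{Cut}(F)-\operatorname{Cut}(F_0)\le0.01\,(\rho+2cZ+cr+c\varepsilon k)+\mathcal E-\mathcal E'.$$
Combining this with Lemmas 9 and 10 and with (5),
$$R\le0.85\,r+0.03\,S+0.02\,cZ+Q-1.1\,W+\mathcal E+L+k(w_0+0.8^h\beta)+0.01\,\varepsilon k+\nu(m+n).$$
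Substitute this into Lemma 7. The quantities $r$, $S$, and $Z$ are nonnegative and have larger coefficients on the left, so they can be dropped:
$$X\le(Q-W)+(\mathcal E-0.05\,W)+L+k(w_0+0.8^h\beta)+0.01\,\varepsilon k+2\nu(m+n).$$
By Lemmas 4 and 6, the first two terms have nonpositive expectation. Since $\varepsilon k\ge\frac12$, we have $2\nu(m+n)\le0.04\,\varepsilon k$. Therefore
$$\mathbb EX\le2k\Big(\frac\varepsilon{20}+\frac{1.03\,\varepsilon}{25}\Big)+0.05\,\varepsilon k\le\frac{\varepsilon k}4.\qquad\square$$

By Markov's inequality, each run of the auction has $X\le\varepsilon k$ with probability at least $3/4$. Together with Lemmas 2 and 3, this shows that Algorithm 1 takes expected time $N^{O(\log(1/\varepsilon))}$. It either certifies that $\mathrm{OPT}>T$, or schedules all but $\varepsilon k$ jobs with makespan at most $(2-c/2)T$.

In Setting I, scale the processing times to integers and use binary search. This finds a target $T$ at which the algorithm succeeds while $T-1$ is infeasible, so $T\le\mathrm{OPT}$. We have proved our two results, for an absolute constant $c_0>0$.

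**THEOREM 12.** *For every instance and every $\varepsilon\in(0,\frac12]$, one can schedule all but at most $\varepsilon\min(m,n)$ jobs with makespan at most $\big(2-c_0/\log(1/\varepsilon)\big)\mathrm{OPT}$ in expected time $N^{O(\log(1/\varepsilon))}$.*

**THEOREM 13.** *Suppose that the instance is $\ell$-shallow at a given $T\ge\mathrm{OPT}$, with a given anchor set. For every $\varepsilon\in(0,\frac12]$, one can schedule all but at most $\varepsilon\min(m,n)$ jobs with makespan at most $(2-c_0/\log\ell)\,T$ in expected time $N^{O(\log(1/\varepsilon))}$. In particular, all jobs can be scheduled with this makespan in expected time $N^{O(\log(2\min(m,n)))}$.*

## 5. Further Discussion

### 5.1. Polynomial Time Does Not Suffice for Shallow Instances

In the layered max-min degree arborescence problem, we are given a layered directed graph with a root. We seek an arborescence from the root in which every vertex before the last layer has at least $d$ children, with $d$ as large as possible. Azar, Panigrahi, and Vardi [2] show that this problem has no randomized polynomial-time polylogarithmic approximation under randomized Almost-ETH. That hypothesis says that 3-SAT has no randomized algorithm with running time $2^{O(n^{1-\delta})}$ for any fixed $\delta>0$.

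The following reduction is the two-value construction of [3], specialized to arborescences. Fix $d\ge2$ and let $T=d$. Every nonroot vertex $v$ has a machine $M_v$. Every vertex $v$ before the last layer also has:

* a machine $M'_v$;
* one big job, of size $d$ on $M'_v$ and on $M_v$ if that machine exists;
* $d$ small jobs, each of size 1 on $M'_v$ and of size $d$ on $M_u$ for every out-neighbor $u$ of $v$.

All other pairs are forbidden. This instance is 2-shallow, with the small jobs as the anchor set.

An arborescence of degree $d$ gives a schedule of makespan $T$. Its vertices put their big jobs on $M'_v$ and send their small jobs to their children. The other vertices put their big jobs on $M_v$ and keep their small jobs.

Conversely, in a schedule of makespan at most $(2-\eta)T$ with $0<\eta\le 1$, each $M_u$ holds at most one job. A vertex whose big job is on $M'_v$ must therefore send at least $\eta d$ small jobs to distinct out-neighbors. Each of these that lies before the last layer has its own big job displaced in turn. Starting at the root, we obtain an arborescence of degree at least $\eta d$.

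Theorem 13 thus gives another proof of the layered, single-source case of Li's constant-factor approximation [13]. With the hardness result of [2], the same reduction gives the following.

**COROLLARY 14.** *On 2-shallow instances with given $T\ge\mathrm{OPT}$ and anchor set, makespan $(2-\Omega(1))T$ can be achieved for all jobs in expected quasi-polynomial time. Under randomized Almost-ETH, it cannot be achieved in polynomial time.*

### 5.2. Open Directions

Taking $\varepsilon=1/(2k)$ in Theorem 12 schedules every job of an arbitrary instance in quasi-polynomial time, but only with ratio $2-\Omega(1/\log 2k)$. The main open question is whether a constant improvement is possible there.

Our proof loses more than a constant in only one place. Lemma 6 needs $e^H$ to exceed the length $D$ of a displacement flow, and flows can be long when they pass through a chain of machines that each hold one long job. The lemma charges for every congested arc on such a chain, although Section 4.3 uses only the arcs of a single cut. A concentration bound for cuts that does not depend on path length, and that survives the adaptive order of the auction, would give a constant ratio below 2 for all instances.
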